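\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\title{Compressible learnable functions are neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{0,1\}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
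\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\begin{document}

\begin{abstract}
Szegedy showed that a fuzzy Boolean function $f:\cube^n\to[0,1]$ is uniformly close to a neural network of bounded complexity exactly when it is holographic, meaning that its value can be estimated from boundedly many random coordinates. We characterize this class by two counting conditions, which mention neither coordinate sampling, linear forms nor computation. Consider the functions of $m$ variables obtained by rewiring the inputs of $f$. The first condition is that they can be described with $O(m)$ bits. The second is that they can be learned from $O(\log m)$ examples. We prove that the two together are equivalent to holography, and that $o(m\log m)$ bits already suffice. This threshold is optimal. We deduce a classification of the growth rates of learnable classes and a local-to-global theorem for neural representability. We also show that a Lipschitz function which some algorithm learns from $d$ examples, without using the order of the coordinates, is uniformly close to a function of $2^{O(d)}$ coordinate averages. The main tool is a regularity lemma that assumes only an entropy bound.
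\end{abstract}

\maketitle

\section{Introduction}

Following Szegedy \cite{Szegedy}, we call a map
\[
        f:\cube^n\longrightarrow[0,1]
\]
a fuzzy Boolean function. Szegedy asked for a robust complexity theory of such functions that captures approximability by bounded neural networks. He suggested that the typical features of these networks, weighted averages followed by nonlinearities, should emerge from abstract notions of complexity, and he derived them from a sampling property. That property supplies both the weights and a procedure for evaluating $f$. Here we ask what happens when neither is supplied.

A bounded network is economical in two ways. It can be stored with a bounded number of bits per input, and it can be learned from a number of examples that is logarithmic in the number of inputs. Both statements make sense for any model whatsoever.

\begin{quote}
\itshape
Can a model be as cheap to store and as cheap to learn as a bounded neural network, and yet express something that bounded neural networks cannot?
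\end{quote}

We show that it cannot, provided that the model is closed under rewiring of its inputs. Thus weighted averages followed by nonlinearities are forced by counting alone.

We first recall the three properties studied in \cite{Szegedy}. The norm of a linear form or of a polynomial is the sum of the absolute values of its coefficients. Logarithms are natural unless a base is shown.

\begin{definition}[Szegedy's three properties]
Let $f:\cube^n\to[0,1]$, $k,K\in\N$ and $\eps>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We say that $f$ is \emph{$(k,\eps)$-holographic} if there are independent random indices $S_1,\ldots,S_k\in[n]$, whose laws are called the sampling measures, and test functions $f_s:\cube^k\to[0,1]$ for $s\in[n]^k$, such that
\[
        \Pp\bigl(\abs{f(x)-f_S(x_{S_1},\ldots,x_{S_k})}\leq\eps\bigr)\geq1-\eps
        \qquad\text{for every }x.
\]
\item It has the \emph{$(K,\eps)$-polynomial property} if it is uniformly within $\eps$ of a polynomial of degree and norm at most $K$ in at most $K$ linear forms, each of norm at most $K$.
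\item It has the \emph{$(K,\eps)$-network property} if it is uniformly within $\eps$ of the output of an acyclic network with at most $K$ non-input neurons. Each neuron applies a $K$-Lipschitz function $\R\to[0,1]$ to an affine form of norm at most $K$ in the inputs and the earlier neurons.
\end{enumerate}
\end{definition}

\begin{theorem}[Szegedy \cite{Szegedy}]\label{thm:szegedy}
Let $\eps\in(0,1)$. A $(K,\eps)$-holographic function has the $(K',3\eps)$-polynomial property. The $(K,\eps)$-polynomial property implies the $(K',\eps)$-network property. A function with the $(K,\eps)$-network property is $(K',3\eps)$-holographic. In each case $K'$ depends only on $K$ and $\eps$.
\end{theorem}

In the terminology of \cite{Szegedy}, these properties are \emph{qualitatively equivalent}. Each implies the others, with a change of accuracy that does not depend on the complexity and a change of complexity that does not depend on $n$.

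Rewiring is formalized by the usual notion of a minor of a function.

\begin{definition}[Minors]
For a map $\pi:[n]\to[m]$ put
\[
        f^\pi(y)=f(y_{\pi(1)},\ldots,y_{\pi(n)}),\qquad y\in\cube^m.
\]
These functions are the \emph{$m$-variable minors} of $f$, and they form the set $\cM_m(f)$. The \emph{orbit} $\cO(f)\subseteq\cM_n(f)$ consists of the minors for which $\pi$ is a permutation.
\end{definition}

So we may permute inputs, tie inputs together, and add unused inputs, which we call dummy variables.

Let $\cG$ be a set of functions on a common cube. Its \emph{entropy} $H(\cG,\eps)$ is the logarithm of the least number of closed balls of radius $\eps$, in the supremum norm, that cover $\cG$. Points $z^1,\ldots,z^d$ are \emph{$\eps$-shattered} by $\cG$ if there are levels $r_1,\ldots,r_d$ such that for every $A\subseteq[d]$ some $g\in\cG$ satisfies
\[
        g(z^t)\geq r_t+\eps\quad(t\in A),\qquad g(z^t)\leq r_t-\eps\quad(t\notin A).
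\]
The largest such $d$ is the \emph{fat-shattering dimension} $\fat(\cG,\eps)$. Up to factors and changes of scale that depend only on the accuracy, it is the number of examples needed to learn $\cG$ under arbitrary input distributions, with no limit on running time \cite{KS,BL}.

\begin{definition}[Compressible and learnable functions]
A fuzzy Boolean function $f$ is \emph{$(K,\eps)$-compressible} if
\[
        H(\cM_m(f),\eps)\leq Km\qquad\text{for all }m\geq2,
\]
and it is \emph{$(K,\eps)$-learnable} if
\[
        \fat(\cM_m(f),\eps)\leq K\log m\qquad\text{for all }m\geq2.
\]
\end{definition}

The second condition is a form of attribute-efficient learnability \cite{Littlestone}. The logarithm is needed already for $f(x)=x_1$. We can now state the main result.

\begin{theorem}[Main theorem]\label{thm:main}
Being both compressible and learnable is qualitatively equivalent to the holographic, polynomial and network properties. More precisely, let $\eps\in(0,1)$.
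\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $k$ there is $K=K(k,\eps)$ such that every $(k,\eps)$-holographic function is $(K,4\eps)$-compressible and $(K,4\eps)$-learnable.
\item For every $K$ there is $c=c(K)>0$ with the following property. If $f$ is $(K,\eps)$-learnable and
\[
        H(\cM_m(f),\eps)\leq c\,m\log m
\]
for a single $m\geq2^{10}$, then $f$ is $(k,12\eps)$-holographic, where $k$ depends only on $K$, $m$ and $\eps$.
\end{enumerate}
\end{theorem}

A $(K,\eps)$-compressible function satisfies the entropy bound in (b) once $m\geq e^{K/c}$, so the equivalence follows from (a) and (b). Neither counting condition can be dropped, and the order $m\log m$ cannot be increased; see Section~\ref{sec:examples}.

Part (b) exhibits a gap between $m$ and $m\log m$. It leads to a classification in which neural networks form one layer. For a class $\cF$ of fuzzy Boolean functions, let $\cF_m$ be the set of its $m$-variable members. We say that $\cF$ is \emph{approximable by networks} if for every $\eps$ there is $K$ such that all members have the $(K,\eps)$-network property. It is \emph{approximable by juntas} if for every $\eps$ there is $K$ such that each member is uniformly within $\eps$ of a function of at most $K$ coordinates.

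\begin{theorem}[Growth rates]\label{thm:growth}
Let $\cF$ be a nonempty class closed under minors, with $\fat(\cF_m,\eps)=O(\log m)$ for every $\eps>0$. For all sufficiently small fixed $\eps$,
\[
H(\cF_m,\eps)=
\begin{cases}
O(1)&\text{if $\cF$ consists of constants},\\
\Theta(\log m)&\text{if it does not, but is approximable by juntas},\\
\Theta(m)&\text{if it is approximable by networks but not by juntas},\\
\Omega(m\log m)&\text{if it is not approximable by networks}.
\end{cases}
\]
\end{theorem}

A second consequence is that the failure of neural representability is always visible in a minor of bounded size.

\begin{theorem}[Local-to-global theorem]\label{thm:local}
For every $k$ and $\eps\in(0,1)$ there are $M$ and $k'$ such that the following holds for all $n$. If every $M$-variable minor of $f:\cube^n\to[0,1]$ is $(k,\eps)$-holographic, then $f$ is $(k',48\eps)$-holographic.
\end{theorem}

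For functions that are continuous in the Hamming metric we prove more. Permutations can replace minors, one counting condition is enough, and the bounds have the correct shape. An \emph{example} for $f$ is a pair $(X,B)$, where $X$ is drawn from an input distribution and $B\in\cube$ has conditional mean $f(X)$. A learning algorithm turns independent examples into a function $\hat f$. It is \emph{symmetric} if applying a permutation to the coordinates of all examples applies the same permutation to $\hat f$, in distribution.

\begin{theorem}[Symmetric learning]\label{thm:symmetric}
There is an absolute constant $C$ with the following property. Let $\eps,\eta\in(0,1)$ and $d\in\N$. Suppose that $f:\cube^n\to[0,1]$ changes by at most $\eps$ when at most $\eta n$ coordinates are changed, and that one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item some symmetric algorithm using $d$ examples achieves $\E|\hat f(X)-f(X)|\leq\eps/4$ on a fresh input $X$, for every input distribution;
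\item $\fat(\cO(f),\eps)\leq d$;
\item $H(\cO(f),\eps)\leq dn$.
\end{enumerate}
Then $[n]$ has a partition into at most $\exp(Cd\eta^{-4})$ parts such that $\abs{f(x)-f(y)}\leq4\eps$ whenever $x$ and $y$ have the same number of ones in each part. Moreover, $f$ is $(k,5\eps)$-holographic with uniform sampling measures and $k\leq\exp(Cd\eta^{-4})\log(2/\eps)$.
\end{theorem}

In particular, a Lipschitz function that any symmetric algorithm learns from boundedly many examples is close to a bounded neural network. The exponential dependence on $d$ is necessary.

Apart from \cite{Szegedy}, the closest earlier work is that of Blais and Yoshida \cite{BY}. They proved that a property testable from boundedly many uniformly sampled coordinates is essentially determined by the densities on a bounded partition. Both papers apply weak hypergraph regularity to the test functions. In our setting there are no test functions or sampling measures to start from.

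Boolean functions with large exact symmetry groups were studied through the theory of permutation groups in \cite{CK,BBT}. Approximate symmetries do not form a group, and we use a density increment and concentration of measure instead. Theorem~\ref{thm:growth} parallels the division of hereditary graph classes into constant, polynomial, exponential and at least factorial ones \cite{SZ,BBW}. Symmetry of a learning algorithm is a known source of lower bounds \cite{Ng,LZA,AB}, and the passage from $f$ to its orbit comes from that literature. Theorem~\ref{thm:symmetric} is an inverse theorem for this obstruction in the distribution-free setting.

Theorem~\ref{thm:main} is assembled from three propositions. Proposition~\ref{prop:easy} gives part (a). Propositions~\ref{prop:stable} and~\ref{prop:inverse} give part (b), by way of an intermediate property that we call stability. The regularity lemma used in the last step is proved in Section~\ref{sec:regularity}, and the other three theorems in Sections~\ref{sec:consequences} and~\ref{sec:symmetric}.

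\begin{remark}
The bounds in Theorem~\ref{thm:main}\textup{(b)} are effective but large. We do not know how far the bound $K\log m$ in the definition of learnability can be relaxed. In particular, we do not know whether $o(m)$ would suffice.
\end{remark}

\section{Elementary examples}\label{sec:examples}

For a measure $\nu$ on $[n]$, write
\[
        d_\nu(x,y)=\sum_{i=1}^n\nu(i)\abs{x_i-y_i}.
\]
The following observation will be used several times.

\begin{lemma}[Continuity]\label{lem:continuity}
Let $f$ be $(k,\eps)$-holographic with $\eps\leq1/4$, and let $\mu$ be the average of its sampling measures. If $d_\mu(x,y)\leq1/(3k)$, then $\abs{f(x)-f(y)}\leq2\eps$.
\end{lemma}

\begin{proof}
The sample meets a coordinate where $x$ and $y$ differ with probability at most $1/3$. Since $1/3+2\eps<1$, some sample avoids these coordinates and is successful for both $x$ and $y$.
\end{proof}

\begin{example}[Compression alone is not enough]
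Parity and OR each have at most $2^m$ minors on $m$ variables, so they are compressible. At the zero vector every coordinate changes their value by $1$. By Lemma~\ref{lem:continuity} they are not $(k,1/4)$-holographic when $n\geq3k$.
\end{example}

\begin{example}[Learning alone is not enough]\label{ex:matching}
For even $n$ let
\[
        f(x)=\frac2n\sum_{j=1}^{n/2}x_{2j-1}x_{2j}.
\]
Every minor is a convex combination of monomials $y_iy_j$. The proof of Proposition~\ref{prop:easy} below therefore gives $\fat(\cM_m(f),\eps)=O(\eps^{-2}\log m)$. By Hoeffding's inequality and a union bound over the $2^m$ inputs, each minor is within $\eps$ of an average of $O(m/\eps^2)$ monomials. Hence
\[
        H(\cM_m(f),\eps)=O(\eps^{-2}m\log m).
\]

However, $f$ is not $(k,1/5)$-holographic when $n$ is large in terms of $k$. Given the sampling measures, set to zero the at most $k\sqrt n$ pairs $\{2j-1,2j\}$ that have mass above $n^{-1/2}$ in one of them. Fill the other pairs independently, with a uniform choice from $\{00,11\}$ to get $x$, and from $\{01,10\}$ to get $y$. The sampled bits have the same law in both cases unless two samples fall in the same random pair. This has probability at most $k^2n^{-1/2}$. Yet $f(y)=0$, while $f(x)$ tends to $1/2$ in probability. Thus the order $m\log m$ in Theorems~\ref{thm:main} and~\ref{thm:growth} is optimal.

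For uniform sampling the same argument gives $k=\Omega(\sqrt n)$. For fixed $\eps$, conditions \textup{(ii)} and \textup{(iii)} of Theorem~\ref{thm:symmetric} hold with $d=O(\log n)$, and we may take $\eta=\eps/2$. So the bound on $k$ there must be exponential in $d$.
\end{example}

\section{From holography to compression and learning}

This direction consists of standard estimates.

\begin{proposition}[Polynomial structure implies both counting conditions]\label{prop:easy}
Let $\cG_m$ be the set of all $m$-variable functions with the $(K,\delta)$-polynomial property. For every $\gamma>0$ there is $K'=K'(K,\gamma)$ such that, for $m\geq2$,
\[
        H(\cG_m,\delta+\gamma)\leq K'm,\qquad \fat(\cG_m,\delta+\gamma)\leq K'\log m.
\]
\end{proposition}

\begin{proof}
We may assume that each approximant uses exactly $K$ linear forms. The admissible polynomials form a compact set of functions on $[-K,K]^K$ with a common Lipschitz constant. The ball of radius $K$ in $\ell_1^m$ has a $\beta$-net of size at most $(1+2K/\beta)^m$. Take a $\gamma/2$-net for the polynomial and a $\beta$-net for each form, with $\beta$ small in terms of $K$ and $\gamma$. This proves the entropy bound.

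Expanded in the coordinates, an approximant is a combination of at most $(m+1)^K$ monomials $\chi$, with norm at most $B=K^{K+1}$. Suppose that $z^1,\ldots,z^d$ are $(\delta+\gamma)$-shattered at levels $r_t$. For every sign vector $\sigma$ there is an approximant $P$ with $\sum_t\sigma_t(P(z^t)-r_t)\geq\gamma d$. Averaging over $\sigma$ and using the maximal inequality for subgaussian variables, we get
\[
        \gamma d\leq B\,\E\max_\chi\Bigl|\sum_t\sigma_t\chi(z^t)\Bigr|
        \leq B\sqrt{2d\log\bigl(2(m+1)^K\bigr)}.
\]
This proves the second bound.
\end{proof}

Passing to a minor does not increase the norm of a linear form, so the polynomial property is inherited by minors. Theorem~\ref{thm:main}(a) now follows from Theorem~\ref{thm:szegedy} and the proposition, with $\delta=3\eps$ and $\gamma=\eps$.

\section{From learning to stability}

The first step of the converse produces weights. At this stage they depend on the input.

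\begin{definition}[Stable functions]
A function $f:\cube^n\to[0,1]$ is \emph{$(K,\eps)$-stable} if for every $x$ there is a probability measure $\mu_x$ on $[n]$ such that
\[
        d_{\mu_x}(x,y)\leq1/K\quad\Longrightarrow\quad\abs{f(x)-f(y)}\leq\eps.
\]
\end{definition}

This is a version of bounded fractional certificate complexity, whose dual is fractional block sensitivity \cite{Aaronson,Tal,GSS}. For real-valued functions see \cite{LZ}.

\begin{remark}
Stability alone does not give one measure that works for all $x$. Index two strings $a,b$ by $\mathbb F_2^r$, let $q_a$ be the probability vector of squared Fourier coefficients of $(-1)^a$, and put $f(a,b)=\sum_\xi q_a(\xi)b_\xi$. This function is stable uniformly in $r$: use the average of the uniform measure on the coordinates of $a$ and the measure $q_a$ on those of $b$. But each of the $2^r$ bits of $b$ changes the value by $1$ for a suitable $a$.
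\end{remark}

\begin{proposition}[Learnability implies stability]\label{prop:stable}
Every $(K,\eps)$-learnable function is $(4K,2\eps)$-stable.
\end{proposition}

\begin{proof}
Suppose that no measure works at $x$. By the minimax theorem there is a random string $Y$ such that $\abs{f(Y)-f(x)}>2\eps$ always holds and $\Pp(Y_i\neq x_i)\leq1/(4K)$ for every $i$. Condition on the more likely sign of $f(Y)-f(x)$. Replacing $f$ by $1-f$ if necessary, we obtain
\[
        f(Y)>f(x)+2\eps,\qquad \Pp(Y_i\neq x_i)\leq\frac1{2K}.
\]
Let $y^1,\ldots,y^T$ be independent copies of $Y$, and let $a_i$ count the indices $t$ with $y^t_i\neq x_i$. Since $\E2^{a_i}\leq(1+1/(2K))^T$, we can fix an outcome with
\[
        \sum_i2^{a_i}\leq ne^{T/(2K)}.
\]

For $A\subseteq[T]$, let $M_A$ be the $T\times n$ matrix whose row $t$ is $y^t$ if $t\in A$ and $x$ otherwise. As $A$ varies, column $i$ takes $2^{a_i}$ values. Collect all distinct columns of all these matrices in one $T\times m$ matrix, with rows $z^1,\ldots,z^T$. Then $2\leq m\leq ne^{T/(2K)}$.

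Let $\pi_A(i)$ be the position of column $i$ of $M_A$ in this matrix. Then $f^{\pi_A}(z^t)$ equals $f(y^t)$ for $t\in A$, and $f(x)$ otherwise. So $\cM_m(f)$ $\eps$-shatters the points $z^t$, with all levels equal to $f(x)+\eps$. Consequently
\[
        T\leq K\log m\leq K\log n+T/2,
\]
which is false for large $T$.
\end{proof}

\section{From stability and compression to holography}

For a probability measure $\nu$ and a partition $\cP$ of $[n]$, define
\[
        \Delta_{\nu,\cP}(x,y)=\sum_{P\in\cP}\Bigl|\sum_{i\in P}\nu(i)(x_i-y_i)\Bigr|.
\]
This pseudometric compares the weighted sums of $x$ and $y$ on the parts. We say that $z$ is \emph{between} $x$ and $y$ if $z_i\in\{x_i,y_i\}$ for every $i$.

The next theorem says that if $x$ and $y$ have nearly the same sums, then some point very close to $y$ has nearly the value $f(x)$. It assumes no continuity of $f$, and it holds for every measure.

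\begin{theorem}[Entropy regularity lemma]\label{thm:regularity}
Let $m\geq2^{10}$ and $\eps,\eta>0$. Suppose that $f:\cube^n\to[0,1]$ satisfies
\[
        H(\cM_m(f),\eps)\leq10^{-4}\eta^2\,m\log m.
\]
For every probability measure $\nu$ on $[n]$ there is a partition $\cP$ into at most $m$ parts with the following property. For all $x,y$ there is a string $z$ between $x$ and $y$ such that
\[
        \abs{f(z)-f(x)}\leq2\eps,\qquad d_\nu(z,y)\leq\Delta_{\nu,\cP}(x,y)+\eta.
\]
\end{theorem}

The proof is in Section~\ref{sec:regularity}. To pass from $z$ to $y$ by stability we would need $d_{\mu_y}(z,y)$ to be small, and the measures $\mu_y$ may have little in common with any single $\nu$. We overcome this in two steps. First we find a measure $\nu$ that controls the pairwise overlaps of many local measures. Then we show that control of the overlap is enough.

Measures are viewed as nonnegative vectors. We write $\alpha\wedge\beta$ for the coordinatewise minimum, $(\cdot)_+$ for the positive part and $\norm{\cdot}$ for the total mass. The first step follows the proof of the Erd\H os--Rado sunflower lemma \cite{ER}.

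\begin{lemma}[Sunflowers of measures]\label{lem:sunflower}
For all $L,R\in\N$ there is $N$ with the following property. For any probability measures $\mu_1,\ldots,\mu_N$ on $[n]$ there are $I,J\subseteq[N]$ with $1\leq|I|\leq L$, $|J|=R$ and $\max I<\min J$ such that $\lambda=\sum_{r\in I}\mu_r$ satisfies
\[
        \norm{(\mu_s\wedge\mu_t-\lambda)_+}\leq1/L\qquad\text{for all distinct }s,t\in J.
\]
\end{lemma}

\begin{proof}
We maintain a set $I$ and a set $C$ of candidates, all larger than $\max I$. Put $\sigma_t=(\mu_t-\lambda)_+$ for the current $\lambda$, so that $\sigma_s\wedge\sigma_t=(\mu_s\wedge\mu_t-\lambda)_+$. The invariant is
\[
        \norm{\sigma_t}\leq1-(|I|-1)/L\qquad(t\in C).
\]
Start with $I=\{1\}$ and $C=\{2,\ldots,N\}$.

Scan $C$ in increasing order, and select $t$ if $\norm{\sigma_s\wedge\sigma_t}\leq1/L$ for all previously selected $s$. If $R$ indices are selected, we are done. Otherwise there is a selected $r$ such that $\norm{\sigma_r\wedge\sigma_t}>1/L$ for at least $|C|/R-1$ candidates $t>r$. Keep only these candidates and add $r$ to $I$. The new value of $\sigma_t$ is
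\[
        (\sigma_t-\mu_r)_+\leq\sigma_t-\sigma_r\wedge\sigma_t,
\]
so the invariant persists. If $|I|$ reaches $L$, every candidate has $\norm{\sigma_t}\leq1/L$ and is selected. For $N$ large, at least $R$ candidates remain at that point.
\end{proof}

The second step separates the concentrated part of a measure from its diffuse part, in the spirit of Kadec and Pe\l czy\'nski \cite{KP}.

\begin{lemma}[Comparing two inputs]\label{lem:compare}
Let $L\geq2$ be an integer and $\eta=L^{-L-1}$. Suppose that $\nu$ and $\cP$ satisfy the conclusion of Theorem~\ref{thm:regularity}. Let $x,y$ be inputs and $\alpha,\beta$ probability measures such that
\[
        \abs{f(w)-f(x)}\leq2\eps\ \text{ if }d_\alpha(w,x)\leq9/L,\qquad
        \abs{f(w)-f(y)}\leq2\eps\ \text{ if }d_\beta(w,y)\leq9/L.
\]
If $\norm{(\alpha\wedge\beta-L\nu)_+}\leq1/L$ and $\Delta_{\nu,\cP}(x,y)\leq\eta$, then $\abs{f(x)-f(y)}\leq6\eps$.
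\end{lemma}

\begin{proof}
Let $\rho=\alpha+\beta$ and $Q_j=\{i:\rho(i)>L^j\nu(i)\}$. These sets decrease with $j$, so some $j\in[L]$ satisfies $\rho(Q_j\setminus Q_{j+1})\leq2/L$. For $Q=Q_{j+1}$ we have
\[
        \nu(Q)\leq2L^{-j-1},\qquad(\alpha\wedge\beta)(Q)\leq L\nu(Q)+1/L\leq3/L.
\]
Define $x'$ and $y'$ to agree with $x$ and $y$, respectively, outside $Q$. For $i\in Q$, let both equal $x_i$ if $\alpha(i)\geq\beta(i)$, and let both equal $y_i$ otherwise. Then
\[
        d_\alpha(x,x')\leq3/L,\qquad d_\beta(y,y')\leq3/L,\qquad
        \Delta_{\nu,\cP}(x',y')\leq\eta+\nu(Q).
\]
By regularity there is $z$ between $x'$ and $y'$ with $\abs{f(z)-f(x')}\leq2\eps$ and
\[
        d_\nu(z,y')\leq2\eta+\nu(Q)\leq4L^{-j-1}.
\]
Since $x'$ and $y'$ agree on $Q$, so do $z$ and $y'$. Outside $Q_j$ we have $\beta\leq L^j\nu$. Therefore
\[
        d_\beta(z,y')\leq L^jd_\nu(z,y')+\rho(Q_j\setminus Q)\leq6/L,
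\]
and so $d_\beta(z,y)\leq9/L$. Each step along $x,x',z,y$ thus changes $f$ by at most $2\eps$.
\end{proof}

We also need a routine sampling statement.

\begin{lemma}[Sampling linear forms]\label{lem:sampling}
Let $a,\beta\in(0,1)$. For $j\in[q]$ let $\ell_j(x)=\sum_i\nu_j(i)w_j(i)x_i$, where $\nu_j$ is a probability measure and $|w_j|\leq1$. Suppose that $\abs{f(x)-f(y)}\leq a$ whenever $\abs{\ell_j(x-y)}\leq\beta$ for all $j$. Then $f$ is $(k,a)$-holographic with $k=q\lceil8\beta^{-2}\log(2q/a)\rceil$ and with sampling measures among the $\nu_j$.
\end{lemma}

\begin{proof}
Estimate each $\ell_j(x)$ by an empirical mean $\hat\ell_j$ over $k/q$ samples from $\nu_j$. By Hoeffding's inequality, with probability at least $1-a$ all errors are at most $\beta/2$. The test function returns $f(y)$ for the lexicographically first $y$ with $|\ell_j(y)-\hat\ell_j|\leq\beta/2$ for all $j$, and returns $0$ if there is none. When all estimates are accurate, such a $y$ exists and $\abs{f(x)-f(y)}\leq a$.
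\end{proof}

\begin{proposition}[Stability and small entropy imply holography]\label{prop:inverse}
Let $K\in\N$, $L=18K$ and $c=10^{-4}L^{-2L-2}$. For every $m\geq2^{10}$ and $\eps>0$ there is $k=k(K,m,\eps)$ such that every $(K,2\eps)$-stable function with $H(\cM_m(f),\eps)\leq c\,m\log m$ is $(k,12\eps)$-holographic.
\end{proposition}

\begin{proof}
We may assume that $12\eps<1$. Put $\eta=L^{-L-1}$, choose an integer
\[
        R>8m\eta^{-2}+\lceil2m/\eta\rceil^m,
\]
and let $N$ be given by Lemma~\ref{lem:sunflower}.

We choose pairs $(x^t,y^t)$ one after another. Write
\[
        u^t=x^t-y^t,\qquad\mu_t=\tfrac12(\mu_{x^t}+\mu_{y^t}),\qquad
        \ell_{r,s}(z)=\sum_i\mu_r(i)u^s_iz_i.
\]
At step $t$ we require
\begin{equation}\label{eq:choice}
        \abs{f(x^t)-f(y^t)}>12\eps,\qquad\abs{\ell_{r,s}(u^t)}\leq1/R\quad\text{for all }r,s<t.
\end{equation}
If no such pair exists at some step $t\leq N$, then Lemma~\ref{lem:sampling} finishes the proof, after we pad the list of forms with zeros to length $N^2$. So suppose that $N$ pairs have been chosen.

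Take $I,J$ from Lemma~\ref{lem:sunflower} and let $\nu=|I|^{-1}\sum_{r\in I}\mu_r$. Since $|I|\leq L$,
\begin{equation}\label{eq:overlap}
        \norm{(\mu_s\wedge\mu_t-L\nu)_+}\leq1/L\qquad\text{for all distinct }s,t\in J.
\end{equation}
Let $\cP$ be the partition that Theorem~\ref{thm:regularity} gives for $\nu$, and write $\Delta=\Delta_{\nu,\cP}$.

Every index in $I$ precedes every index in $J$. By \eqref{eq:choice}, the vectors $u^t$ with $t\in J$ therefore have pairwise inner products at most $1/R$ in absolute value in $L^2(\nu)$. Their norms are at most $1$, so their Gram matrix has operator norm at most $2$. Hence $\sum_{t\in J}\langle u^t,\1_P\rangle^2\leq2\nu(P)$ for each part $P$. By Cauchy--Schwarz,
\[
        \sum_{t\in J}\Delta(x^t,y^t)^2\leq m\sum_{P\in\cP}\sum_{t\in J}\langle u^t,\1_P\rangle^2\leq2m.
\]
Discard the at most $8m\eta^{-2}$ indices with $\Delta(x^t,y^t)>\eta/2$.

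Divide $[0,1]^{\cP}$ into at most $\lceil2m/\eta\rceil^m$ cubes of side at most $\eta/(2m)$. By the choice of $R$, there are two remaining indices $s\neq t$ whose vectors $(\langle x^s,\1_P\rangle)_P$ and $(\langle x^t,\1_P\rangle)_P$ lie in the same cube. Then
\[
        \Delta(x^s,x^t)\leq\eta/2,\qquad\Delta(x^s,y^t)\leq\eta.
\]
Apply Lemma~\ref{lem:compare} to both of these pairs, with $\alpha=\mu_s$ and $\beta=\mu_t$. Its hypotheses follow from \eqref{eq:overlap} and stability, because $9/L=1/(2K)$ and $\mu_{x^r},\mu_{y^r}\leq2\mu_r$ for every $r$. We obtain $\abs{f(x^t)-f(y^t)}\leq12\eps$, contrary to \eqref{eq:choice}.
\end{proof}

Theorem~\ref{thm:main}(b) follows from Propositions~\ref{prop:stable} and~\ref{prop:inverse}. The proof also shows that stability may replace learnability in the qualitative equivalence.

\section{The regularity lemma in detail}\label{sec:regularity}

Permutations of $[m]$ act on $\cube^m$ by $(\pi z)_i=z_{\pi^{-1}(i)}$, so that $g^\pi(z)=g(\pi^{-1}z)$. For a partition $\cR$ of $[m]$, let $G(\cR)$ be the group of permutations that preserve each part. Two strings lie in the same orbit of $G(\cR)$ exactly when they have the same number of ones in each part. We write $\dist$ for the unnormalized Hamming distance.

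We use the following standard concentration estimate, proved by the martingale method of Maurey \cite{Maurey}.

\begin{lemma}[Concentration on an orbit]\label{lem:concentration}
Let $\Omega$ be an orbit of $G(\cR)$. If $X,Y\subseteq\Omega$ are nonempty and $\dist(X,Y)\geq D>0$, then
\[
        \min(|X|,|Y|)\leq e^{-D^2/(32m)}|\Omega|.
\]
\end{lemma}

\begin{proof}
Reveal the coordinates of a uniform $z\in\Omega$ one at a time. If both values of the next coordinate are possible, the two conditional laws can be coupled to differ in two places: exchange this coordinate with a random unrevealed coordinate of the same part that has the opposite value. So the Doob martingale of $\phi(z)=\dist(z,X)$ has increments at most $2$ in absolute value. By Azuma's inequality, each of the events $\phi\leq\E\phi-D/2$ and $\phi\geq\E\phi+D/2$ has probability at most $e^{-D^2/(32m)}$. Either the first contains $X$ or the second contains $Y$.
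\end{proof}

The next lemma turns each robust failure of symmetry into entropy, and shows that the contributions add along a chain of partitions.

\begin{lemma}[Entropy of a chain]\label{lem:chain}
Let $g:\cube^m\to[0,1]$ and $D>0$. Let $\cR_1,\ldots,\cR_{T+1}$ be partitions of $[m]$, each refining the previous one. Suppose that for every $t\leq T$ there are strings $x^t,y^t$ such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item they lie in one orbit $\Omega_t$ of $G(\cR_t)$, and both are constant on the parts of $\cR_{t+1}$;
\item $\abs{g(z)-g(x^t)}>2\eps$ for every $z\in\Omega_t$ with $\dist(z,y^t)\leq D$.
\end{enumerate}
Then $H(\cO(g),\eps)\geq TD^2/(32m)$.
\end{lemma}

\begin{proof}
Put $G_t=G(\cR_t)$ and $\kappa=e^{-D^2/(32m)}$. Let $A$ be the set of permutations $\pi$ for which $g^\pi$ lies in a given ball of radius $\eps$. It suffices to prove that $|A|\leq\kappa^Tm!$. Define
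\[
        \delta_t=\max_\pi\frac{|A\cap\pi G_t|}{|G_t|}.
\]
Then $|A|/m!\leq\delta_1$ and $\delta_{T+1}\leq1$. We show that $\delta_t\leq\kappa\delta_{t+1}$.

Fix a coset $\pi_0G_t$ for which $B=A\cap\pi_0G_t$ is nonempty. Consider the subsets
\[
        X=\{\pi x^t:\pi\in B\},\qquad Y=\{\pi y^t:\pi\in B\}
\]
of $\pi_0\Omega_t$. Suppose that $\dist(\pi x^t,\sigma y^t)\leq D$ for some $\pi,\sigma\in B$. Since $\sigma^{-1}\pi\in G_t$, the string $z=\sigma^{-1}\pi x^t$ lies in $\Omega_t$, and $\dist(z,y^t)\leq D$. But
\[
        \abs{g(z)-g(x^t)}=\abs{g^\sigma(\pi x^t)-g^\pi(\pi x^t)}\leq2\eps,
\]
contrary to (ii). Hence $\dist(X,Y)>D$.

By Lemma~\ref{lem:concentration}, one of the two sets has density at most $\kappa$ in $\pi_0\Omega_t$. Suppose that it is $X$; the other case is identical. The set $\{\pi\in\pi_0G_t:\pi x^t\in X\}$ contains $B$ and has at most $\kappa|G_t|$ elements. It is a union of left cosets of $G_{t+1}$, because this group fixes $x^t$. The density of $A$ in each of these cosets is at most $\delta_{t+1}$. Thus $|B|\leq\kappa\delta_{t+1}|G_t|$.
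\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regularity}]
Put
\[
        \theta=4/m,\qquad T=\lfloor\log_8(m/4)\rfloor,\qquad\Sigma=\{00,01,10,11\}.
\]
Call a coordinate $i$ \emph{heavy} if $\nu(i)>\theta$, and \emph{light} otherwise. There are fewer than $m/4$ heavy coordinates. Suppose that no partition into at most $m$ parts has the required property. We construct a minor of $f$ to which Lemma~\ref{lem:chain} applies.

\smallskip\noindent\emph{Step 1: choosing pairs.}
We define $x^t,y^t\in\cube^n$ for $t=1,\ldots,T$. The \emph{history} of $i$ before time $t$ is the word $(x^s_iy^s_i)_{s<t}\in\Sigma^{t-1}$. Let $\cP_t$ consist of the heavy singletons and the classes of light coordinates with a common history before time $t$. It has at most $m/4+4^T\leq m$ parts, so some pair $x,y$ violates the conclusion for $\cP_t$.

Set $x^t=x$, and obtain $y^t$ from $y$ by changing some entries to those of $x$, as follows. Change all heavy entries. In a light part $P$ where $\sum_{i\in P}\nu(i)(x_i-y_i)$ exceeds $\theta$ in absolute value, change entries whose terms have the sign of the sum, one at a time, until the absolute value is at most $\theta$. The sign of the sum never changes, so the weight changed in $P$ is at most its initial absolute value. Thus $y^t$ is between $x$ and $y$, and $d_\nu(y^t,y)\leq\Delta_{\nu,\cP_t}(x,y)$.

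The strings $x^t$ and $y^t$ agree on the heavy coordinates, and
\begin{equation}\label{eq:balance}
        \Bigl|\sum_{i\in P}\nu(i)(x^t_i-y^t_i)\Bigr|\leq\theta\qquad(P\in\cP_t).
\end{equation}
Since $x,y$ was a violating pair, the triangle inequality gives
\begin{equation}\label{eq:witness}
        \abs{f(z)-f(x^t)}>2\eps\quad\text{if $z$ is between $x^t$ and $y^t$ and }d_\nu(z,y^t)\leq\eta.
\end{equation}

\smallskip\noindent\emph{Step 2: forming variables.}
For $\omega\in\Sigma^T$, let $C_\omega$ be the set of light coordinates with full history $\omega$. Split it into exactly $\lfloor\nu(C_\omega)/\theta\rfloor+1$ groups, possibly empty, each of weight at most $2\theta$. This can be done greedily, closing a group once its weight reaches $\theta$. Each group becomes one variable with label $\omega$.

Heavy coordinates with a common full history are merged into one variable, labelled by that history. These labels lie in $\{00,11\}^T$. So far there are at most $m/4+2\cdot4^T$ variables.

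\smallskip\noindent\emph{Step 3: exact balancing.}
For $v\in\Sigma^{t-1}$, let $b(v)$ be the number of variables whose label begins with $(v,10)$ minus the number whose label begins with $(v,01)$. The number of groups made from $C_\omega$ differs from $\nu(C_\omega)/\theta$ by at most $1$. Hence \eqref{eq:balance} gives
\[
        \sum_{v\in\Sigma^{t-1}}|b(v)|\leq4^{t-1}+4^T\leq2\cdot4^T.
\]
Process $t=T,T-1,\ldots,1$ in this order. For each $v\in\Sigma^{t-1}$, make the current value of $b(v)$ zero by adding $|b(v)|$ dummy variables, labelled $(v,01,00,\ldots,00)$ or $(v,10,00,\ldots,00)$ as needed.

These additions leave $b$ unchanged on longer words. At each shorter length, one added variable increases $\sum|b(v)|$ by at most $1$. By induction, at most $2\cdot4^T\cdot2^{T-t}$ variables are added at stage $t$. At the end $b$ vanishes identically, and the number of variables is at most
\[
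        m/4+2\cdot4^T+2\cdot4^T(2^T-1)=m/4+2\cdot8^T\leq m.
\]
Add dummy variables labelled $(00,\ldots,00)$ until there are exactly $m$. Mapping each coordinate to its variable defines a minor $g\in\cM_m(f)$.

\smallskip\noindent\emph{Step 4: the chain.}
Let $\bar x^t,\bar y^t\in\cube^m$ be given by the two bits of the $t$th letter of each label. They pull back to $x^t,y^t$. For $t\leq T$, put two variables in the same part of $\cR_t$ if their labels agree before position $t$ and their $t$th letters are equal or both lie in $\{01,10\}$. Let $\cR_{T+1}$ be the partition by labels. These partitions form a refining chain. Since $b=0$, the strings $\bar x^t,\bar y^t$ satisfy condition (i) of Lemma~\ref{lem:chain}.

Every string in their common orbit is between them. In particular, it differs from $\bar y^t$ only in variables of weight at most $2\theta$. By \eqref{eq:witness}, condition (ii) holds with $D=\eta/(2\theta)=\eta m/8$. Finally, $m\geq2^{10}$ gives $T\geq\log_8(m/32)\geq\frac12\log_8m$. Therefore
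\[
        H(\cM_m(f),\eps)\geq H(\cO(g),\eps)\geq\frac{T\eta^2m}{2048}
        \geq\frac{\eta^2m\log m}{4096\log8}>10^{-4}\eta^2m\log m,
\]
a contradiction.
\end{proof}

\section{Growth rates and small minors}\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The upper bounds in the first two cases follow by choosing the relevant coordinates and discretizing the table of values. The upper bound in the third case follows from Theorem~\ref{thm:szegedy} and Proposition~\ref{prop:easy}. It remains to prove three lower bounds.

Suppose that $\cF$ has a nonconstant member. At some input one coordinate changes its value. Merging the other coordinates according to their values gives a minor $g$ with $g(0,1,0)\neq g(0,1,1)$. The functions $g(y_1,y_2,y_j)$, for $3\leq j\leq m$, are pairwise at distance at least $|g(0,1,0)-g(0,1,1)|$. This gives entropy $\Omega(\log m)$ for small $\eps$.

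Suppose that $\cF$ is approximable by networks but not by juntas. For small $\eps\leq1/4$ and every $m\geq12$, some $f\in\cF$ is not within $4\eps$ of any function of at most $m$ coordinates. All members of $\cF$ are $(k,\eps)$-holographic for a common $k$. Let $\mu$ be the measure that Lemma~\ref{lem:continuity} gives for $f$. Fewer than $m$ coordinates have weight above $4/m$, so there are $x,y$ that agree on them and satisfy $\abs{f(x)-f(y)}>4\eps$.

Merge the coordinates where $x_i=y_i$ into at most two variables, according to their value. Split the others into at most $m/4+2$ groups of weight at most $8/m$, on each of which $x$ and $y$ are constant. Add at most $m/4+2$ dummy variables so that the patterns $01$ and $10$ are equally frequent, and pad to $m$ variables with the pattern $00$. Let $\cR_2$ be the partition by patterns, and obtain $\cR_1$ by joining the parts $01$ and $10$. By Lemma~\ref{lem:continuity}, Lemma~\ref{lem:chain} applies with $T=1$ and $D=m/(24k)$. This gives entropy $\Omega(m)$.

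Finally, suppose that $\cF$ is not approximable by networks. By Theorem~\ref{thm:szegedy}, for small $\eps$ there is no $k$ such that all members are $(k,12\eps)$-holographic. All members are $(K,\eps)$-learnable for a common $K$. Theorem~\ref{thm:main}(b) then forces $H(\cF_m,\eps)>c(K)\,m\log m$ for every $m\geq2^{10}$.
\end{proof}

For Theorem~\ref{thm:local} we must derive stability from minors of bounded size. We use a finite form of the theorem of Kalton and Roberts \cite{KR} on uniformly exhaustive submeasures. The proof is their concentrator argument.

\begin{lemma}[Kalton--Roberts]\label{lem:KR}
Let $a>0$. Let $\varphi$ be a nonnegative function on the subsets of $[n]$ with $\varphi(\emptyset)=0$ and $\varphi(S\cup S')\leq\varphi(S)+\varphi(S')$. Suppose that there are no $N$ pairwise disjoint sets with $\varphi>a$, and put $\eta=1/(40N^2)$. Then there is a probability measure $\mu$ such that $\mu(S)\leq\eta$ implies $\varphi(S)\leq3a$.
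\end{lemma}

\begin{proof}
Otherwise the minimax theorem gives a random set with $\varphi>3a$ that contains each point with probability at most $\eta$. For large $R$, sampling gives $T=NR$ such sets $S_1,\ldots,S_T$ with each point in at most $2\eta T$ of them.

Give each index $t$ three independent uniform colours from $[R]$. The probability that, for some $s\leq2\eta T$, some $s$ indices together receive fewer than $s$ colours is at most
\[
        \sum_{1\leq s\leq2\eta T}\binom Ts\binom Rs\Bigl(\frac sR\Bigr)^{3s}
        \leq\sum_{s\geq1}(2e^2\eta N^2)^s<1.
\]
Fix a colouring for which this does not happen. For each point $i$, Hall's theorem lets the indices $t$ with $i\in S_t$ choose distinct colours, each from its own three. This splits every $S_t$ into at most three coloured pieces, and pieces of the same colour are disjoint. Each $S_t$ has a piece with $\varphi>a$. Some colour carries at least $T/R=N$ such pieces, a contradiction.
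\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume that $\eps\leq1/4$. Let $\varphi(S)$ be the maximum of $\abs{f(x)-f(y)}$ over pairs that agree outside $S$. It is subadditive by the triangle inequality. Put $N=3k$ and require $M\geq4^N$.

Suppose that $N$ pairwise disjoint sets have $\varphi>2\eps$, and choose a witnessing pair for each. Merge the coordinates on which these $2N$ strings have the same pattern. This gives an $M$-variable minor with $N$ pairs of inputs whose values differ by more than $2\eps$ and whose disagreement sets are disjoint. Under any probability measure one of these sets has mass at most $1/(3k)$, contrary to Lemma~\ref{lem:continuity}. By Lemma~\ref{lem:KR}, the function $f$ is therefore $(40N^2,6\eps)$-stable.

For $m\leq M$, every member of $\cM_m(f)$ is a minor of a member of $\cM_M(f)$. By Theorem~\ref{thm:szegedy} and Proposition~\ref{prop:easy},
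\[
        H(\cM_m(f),4\eps)\leq K'm\qquad(2\leq m\leq M),
\]
where $K'$ depends only on $k$ and $\eps$. Let $c$ be the constant of Proposition~\ref{prop:inverse} for $K=40N^2$. Choose $M$ so large that also $M\geq2^{10}$ and $K'\leq c\log M$. That proposition, with $m=M$ and $4\eps$ in place of $\eps$, finishes the proof.
\end{proof}

\section{From symmetric learning to holography}\label{sec:symmetric}

In this section strings are viewed as random variables on $[n]$ with the uniform measure. Norms and conditional expectations refer to this measure. We call a sequence of pairs $(x^t,y^t)$, $t\in[T]$, \emph{balanced} if $x^t$ and $y^t$ have the same number of ones in each part of the partition generated by the earlier pairs. The differences $u^t=x^t-y^t$ are then martingale differences bounded by $1$. They satisfy the following version of the classical level-one inequality.

\begin{lemma}[Level-one inequality]\label{lem:levelone}
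For a balanced sequence and any partition $\cQ$ of $[n]$,
\[
        \sum_{t=1}^T\norm{\E(u^t\mid\cQ)}_2^2\leq2\log|\cQ|.
\]
\end{lemma}

\begin{proof}
Fix a part $P$ and put $a_t=\E(u^t\mid P)$. Jensen's inequality on $P$ and the Azuma--Hoeffding moment bound give
\[
        \Pp(P)\exp\Bigl(\sum_ta_t^2\Bigr)\leq\E\exp\Bigl(\sum_ta_tu^t\Bigr)
        \leq\exp\Bigl(\frac12\sum_ta_t^2\Bigr).
\]
So $\sum_ta_t^2\leq2\log(1/\Pp(P))$. Average over the parts and use the concavity of the logarithm.
\end{proof}

We next show that a long balanced sequence contains linearly many pairs that permutations can switch independently. The proof combines conditioning on randomly chosen variables, as in correlation rounding \cite{RT}, with a sequential coupling in the style of Marton \cite{Marton}.

\begin{lemma}[Independent switching]\label{lem:switch}
Let $\eta\in(0,1)$, $q\in\N$, $L=\lceil128\eta^{-2}\rceil$ and $T\geq3qL^2$. Consider a balanced sequence of $T$ pairs with $\dist(x^t,y^t)>\eta n$ for all $t$. There are indices $\tau_1,\ldots,\tau_q$ such that for every $A\subseteq[q]$ some permutation $\pi_A$ satisfies
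\[
        \dist(\pi_Ax^{\tau_j},x^{\tau_j})\leq\eta n\quad(j\in A),\qquad
        \dist(\pi_Ax^{\tau_j},y^{\tau_j})\leq\eta n\quad(j\notin A).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:levelone}, applied to the partition into singletons, gives $\log n\geq\eta T/2\geq10^4q\eta^{-3}$. In particular,
\begin{equation}\label{eq:nlarge}
        4^q\leq\eta n/2.
\end{equation}

Choose $t_1,\ldots,t_{2qL}$ independently and uniformly from $[T]$, and write $\mathbf E$ for the expectation over this choice. Let $\cQ_j$ be the partition generated by the pairs with indices $t_1,\ldots,t_j$, and let $\E_j=\E(\,\cdot\mid\cQ_j)$. The energies
\[
        e_j=\mathbf E\,\frac1T\sum_{t=1}^T\bigl(\norm{\E_jx^t}_2^2+\norm{\E_jy^t}_2^2\bigr),
        \qquad0\leq j\leq2qL,
\]
are nondecreasing and lie in $[0,2]$. So there is $s\leq2q(L-1)$ with $e_{s+2q}-e_s\leq2/L$. For $s<j\leq s+2q$ put
\[
        p_j=\E_sx^{t_j},\qquad
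        \delta_j=\norm{\E_{j-1}x^{t_j}-p_j}_2^2+\norm{\E_{j-1}y^{t_j}-p_j}_2^2.
\]
The index $t_j$ is independent of the earlier ones. By Pythagoras' theorem and Lemma~\ref{lem:levelone},
\[
        \mathbf E\,\delta_j=e_{j-1}-e_s+\mathbf E\,\frac1T\sum_t\norm{\E_su^t}_2^2
        \leq\frac2L+\frac{2s\log4}{T}\leq\frac4L.
\]
Fix an outcome with $\sum_j\delta_j\leq8q/L$. Then there is a set $J$ of $q$ indices $j$ with $\delta_j\leq8/L\leq(\eta/4)^2$. The indices $t_j$, $j\in J$, will be $\tau_1,\ldots,\tau_q$.

For $A\subseteq J$, let $W^A$ be the random vector in $\cube^J$ whose $j$th entry is $x^{t_j}$ if $j\in A$ and $y^{t_j}$ otherwise. Put $a_j=\E_{j-1}W^A_j$. Modify each entry, using fresh randomness, to obtain a vector $Z$:
\begin{itemize}
\item where $a_j>p_j$, change a $1$ to a $0$ with probability $1-p_j/a_j$;
\item where $a_j<p_j$, change a $0$ to a $1$ with probability $(p_j-a_j)/(1-a_j)$.
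\end{itemize}
Then $\Pp(Z_j\neq W^A_j)=\norm{a_j-p_j}_1\leq\eta/4$. Given $\cQ_{j-1}$ and the randomness used for the earlier entries, $Z_j$ has mean $p_j$, and these data determine the earlier entries of $Z$. Hence, given $\cQ_s$, the entries of $Z$ are independent with means $p_j$. In particular, the law of $Z$ does not depend on $A$.

Gluing two of these couplings along $Z$, we obtain a coupling $\gamma$ of $W^J$ and $W^A$ in which each entry disagrees with probability at most $\eta/2$. We round it to a permutation. For all $v,w\in\cube^J$, send $\lfloor n\gamma(v,w)\rfloor$ coordinates where $W^J=v$ to coordinates where $W^A=w$. The marginals of $\gamma$ allow this to be done injectively. At most $4^q$ coordinates remain, and we match them arbitrarily. For each $j\in J$, the resulting permutation takes $x^{t_j}$ to within distance $\eta n/2+4^q$ of the string $W^A_j$. By \eqref{eq:nlarge} this is at most $\eta n$.
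\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
We first check, by the usual information bound, that (i) implies $\fat(\cO(f),\eps)\leq6d$. By symmetry, the algorithm learns every member of $\cO(f)$ with the same guarantee. Take the uniform distribution on $r$ points that are $\eps$-shattered, and take the target belonging to a uniformly random $A\subseteq[r]$. The locations of the examples are independent of $A$, so the examples carry at most $d$ bits of information about $A$. On the other hand, comparing $\hat f$ with the shattering levels recovers $A$ with an expected fraction of errors at most $1/4$. By Fano's inequality for each point, this requires at least $(1-h_2(1/4))r\geq r/6$ bits, where $h_2$ is the binary entropy. Hence $r\leq6d$.

Now consider any balanced sequence of $T$ pairs with
\[
        f(x^t)>f(y^t)+4\eps\qquad(t\in[T]).
\]
We claim that $T=O(d\eta^{-4})$.

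In case (iii), apply Lemma~\ref{lem:chain} to $f$ with $D=\eta n$ and with the partitions generated by the initial segments of the sequence. It gives $dn\geq T\eta^2n/32$.

In cases (i) and (ii), put $q=6d+1$ and suppose that $T\geq3q\lceil128\eta^{-2}\rceil^2$. The continuity of $f$ gives $\dist(x^t,y^t)>\eta n$, so Lemma~\ref{lem:switch} applies. By continuity again, the functions $z\mapsto f(\pi_Az)$ $\eps$-shatter the points $x^{\tau_j}$ at the levels $(f(x^{\tau_j})+f(y^{\tau_j}))/2$. This contradicts $\fat(\cO(f),\eps)<q$, and the claim follows.

Take a longest such sequence and let $\cP$ be the partition it generates. It has $p\leq4^T$ parts. Since the sequence cannot be extended, $\abs{f(x)-f(y)}\leq4\eps$ whenever $x$ and $y$ have the same number of ones in each part.

Finally, suppose that $\frac1n|\sum_{i\in P}(x_i-y_i)|\leq\eta/p$ for every $P\in\cP$. Changing at most $\eta n$ entries of $y$ makes all the counts equal, so $\abs{f(x)-f(y)}\leq5\eps$. If $5\eps<1$, Lemma~\ref{lem:sampling} with uniform measures and $\beta=\eta/p$ gives the stated bound on $k$. If $5\eps\geq1$, there is nothing to prove.
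\end{proof}

\begin{remark}
Theorem~\ref{thm:symmetric} has a converse. Let $f$ be $(k,\eps)$-holographic with uniform sampling measures and $\eps\leq1/4$. It is continuous in the Hamming metric by Lemma~\ref{lem:continuity}. It is also within $2\eps$ of its averaged test $F(x)=\E f_S(x_S)$. Using the features $\1_{x_s=\alpha}$, for $s\in[n]^k$ and $\alpha\in\cube^k$, we see that $F$ has norm at most $2^{k/2}$ in the Hilbert space of the kernel $(1-\dist(x,y)/n)^k$. Regression with this kernel is a symmetric algorithm. By the standard bounds for kernel methods, it learns $f$ to accuracy $O(\eps)$ from a number of examples depending only on $k$ and $\eps$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Aaronson} S. Aaronson, \emph{Quantum certificate complexity}, J. Comput. System Sci. 74 (2008), 313--322.

\bibitem{AB} E. Abbe and E. Boix-Adser\`a, \emph{On the non-universality of deep learning: quantifying the cost of symmetry}, NeurIPS 2022; arXiv:2208.03113.

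\bibitem{BBT} L. Babai, R. Beals and P. Tak\'acsi-Nagy, \emph{Symmetry and complexity}, STOC 1992.

\bibitem{BBW} J. Balogh, B. Bollob\'as and D. Weinreich, \emph{The speed of hereditary properties of graphs}, J. Combin. Theory Ser. B 79 (2000), 131--156.

\bibitem{BL} P. L. Bartlett and P. M. Long, \emph{Prediction, learning, uniform convergence, and scale-sensitive dimensions}, J. Comput. System Sci. 56 (1998), 174--190.

\bibitem{BY} E. Blais and Y. Yoshida, \emph{A characterization of constant-sample testable properties}, Random Structures Algorithms 55 (2019); arXiv:1612.06016.

\bibitem{CK} P. Clote and E. Kranakis, \emph{Boolean functions, invariance groups, and parallel complexity}, SIAM J. Comput. 20 (1991), 553--590.

\bibitem{ER} P. Erd\H os and R. Rado, \emph{Intersection theorems for systems of sets}, J. London Math. Soc. 35 (1960), 85--90.

\bibitem{GSS} J. Gilmer, M. Saks and S. Srinivasan, \emph{Composition limits and separating examples for some Boolean function complexity measures}, Combinatorica 36 (2016), 265--311.

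\bibitem{KP} M. I. Kadec and A. Pe\l czy\'nski, \emph{Bases, lacunary sequences and complemented subspaces in the spaces $L_p$}, Studia Math. 21 (1962), 161--176.

\bibitem{KR} N. J. Kalton and J. W. Roberts, \emph{Uniformly exhaustive submeasures and nearly additive set functions}, Trans. Amer. Math. Soc. 278 (1983), 803--816.

\bibitem{KS} M. J. Kearns and R. E. Schapire, \emph{Efficient distribution-free learning of probabilistic concepts}, J. Comput. System Sci. 48 (1994), 464--497.

\bibitem{LZA} Z. Li, Y. Zhang and S. Arora, \emph{Why are convolutional nets more sample-efficient than fully-connected nets?}, ICLR 2021.

\bibitem{Littlestone} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning 2 (1988), 285--318.

\bibitem{LZ} S. Lovett and J. Zhang, \emph{Fractional certificates for bounded functions}, ITCS 2023.

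\bibitem{Marton} K. Marton, \emph{A simple proof of the blowing-up lemma}, IEEE Trans. Inform. Theory 32 (1986), 445--446.

\bibitem{Maurey} B. Maurey, \emph{Construction de suites sym\'etriques}, C. R. Acad. Sci. Paris S\'er. A--B 288 (1979), 679--681.

\bibitem{Ng} A. Y. Ng, \emph{Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance}, ICML 2004.

\bibitem{RT} P. Raghavendra and N. Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, SODA 2012.

\bibitem{SZ} E. R. Scheinerman and J. Zito, \emph{On the size of hereditary classes of graphs}, J. Combin. Theory Ser. B 61 (1994), 16--39.

\bibitem{Szegedy} B. Szegedy, \emph{Holographic functions and neural networks}, arXiv:2605.22666 (2026).

\bibitem{Tal} A. Tal, \emph{Properties and applications of Boolean function composition}, ITCS 2013.

\end{thebibliography}

\end{document}
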